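# TESTING THE SPHERICAL SECTION PROPERTY IS HARD, EVEN WITHIN A POLYNOMIAL FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nuclear norm heuristic recovers every matrix of rank up to a constant multiple of Δ, where Δ is the spherical section constant of the nullspace of the measurement operator. Dvijotham and Fazel asked whether efficient relaxations can test this property for a given operator. We give a negative answer in the worst case. There is an absolute constant $c>0$ such that, unless FPT = W[1], no polynomial-time algorithm can distinguish operators on $n\times n$ matrices with $\Delta\ge n^c$ from operators with $\Delta\le 1+n^{-c}$, on which the heuristic already fails at rank one. For operators with $n\ll p\le n^{1+c/2}$ measurements, the hardness extends under randomized reductions to the whole possible range of Δ, up to a constant. We also show that the $\ell_1/\ell_2$ distortion of a subspace of vectors is hard to approximate within a fixed polynomial factor, where earlier hardness factors were subpolynomial. The proof encodes a clique in a permutation and decodes it using the polynomial Freiman–Ruzsa theorem.

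*Index Terms*— Matrix rank minimization, compressed sensing, spherical section property, hardness of approximation

## 1. INTRODUCTION

Let $X_0\in\mathbf R^{n\times n}$ be an unknown matrix of low rank, observed through a linear operator $\mathcal A:\mathbf R^{n\times n}\to\mathbf R^p$. The standard convex method for finding it [2] is

$$\text{minimize } \|X\|_*\quad\text{subject to }\mathcal A(X)=\mathcal A(X_0),\tag{1}$$

where $\|X\|_*$ is the sum of the singular values. For a random operator, on the order of $nr$ measurements suffice to recover all matrices of rank $r$ [3, 4]. A user of (1), however, holds one particular operator and would like a guarantee for that one.

Dvijotham and Fazel [1], following the vector theory of [6, 7], based such a guarantee on a single number: the least value Δ of $\|Z\|_*^2/\|Z\|_F^2$ on the nullspace of $\mathcal A$. They obtained exact recovery for ranks below $\Delta/6$, and error bounds for approximately low-rank matrices. They left open whether a given operator can be tested efficiently for this property, as d'Aspremont and El Ghaoui [8] had proposed for sparse vectors.

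For vectors there is a useful test. Linear programming computes the least ratio $\beta=\|x\|_1/\|x\|_\infty$ on a subspace, and the vector analogue of Δ lies between $\beta$ and $\beta^2$ (compare [8, 9]). So the square root of the true value can always be certified. Verifiable sufficient conditions for matrices were proposed in [10].

On the negative side, computing nullspace constants exactly is NP-hard [11], and certifying restricted isometry is hard under average-case assumptions [12]. Guruswami, Ren and Tang [14] prove strong inapproximability for the minimum rank in a space that contains a rank-one matrix, but large minimum rank does not imply large Δ. The closest work is that of Bhattiprolu [13]. He shows that the $\ell_1/\ell_2$ distortion of a subspace is hard to approximate within an almost polynomial factor, assuming that NP is not contained in randomized quasipolynomial time. This carries over to Δ through diagonal matrices.

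In this paper we prove hardness within a fixed polynomial factor, to our knowledge for the first time in either setting. For matrices, the gap starts essentially at the smallest possible value, $\Delta=1$. Consequently the square-root test has no matrix counterpart: every polynomial-time lower bound on Δ stays below 2 on infinitely many operators with $\Delta\ge n^c$. Section 2 derives these results from one lemma, and shows that the hardness factor is optimal when there are few measurements. Section 3 proves the lemma.

Our assumption is FPT ≠ W[1]. It says that no algorithm decides whether a graph $(V,E)$ has a $d$-clique in time $f(d)|V|^{O(1)}$ with $f$ computable. It follows from the exponential time hypothesis (ETH); see [15]. Note that it differs from the assumption in [13].

The main tool is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16]. Extracting a subspace from Fourier information by way of additive energy is a known technique, used in low-degree testing [18], for functions of small spectral norm [19], and in stabilizer testing [20]. Reductions that exploit the $w\log w$ bits of a permutation of $w$ points appear in [21]. The new ingredient here is a family of norms that read such a permutation $w$ bits at a time, with a loss that does not grow with the number of readings.

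**Definition** The spherical section constant of $\mathcal A$ is

$$\Delta(\mathcal A)=\inf\left\{\|Z\|_*^2/\|Z\|_F^2:\ Z\in\mathrm{Null}(\mathcal A),\ Z\ne0\right\}.$$

For a matrix $A$ acting on vectors, $\Delta_1(A)$ is defined in the same way using $\|x\|_1^2/\|x\|_2^2$. Inputs to algorithms have rational entries written in binary.

## 2. HARDNESS OF TESTING THE SPHERICAL SECTION PROPERTY

The main theorem separates operators that fail at rank one from operators that succeed up to a polynomially large rank.

**Theorem 2.1** *There is an absolute constant $c>0$ such that, unless* FPT = W[1], *no polynomial-time algorithm given $\mathcal A:\mathbf R^{n\times n}\to\mathbf R^p$ distinguishes between the following cases.*

*(a) $\Delta(\mathcal A)\le1+n^{-c}$, and some rank-one matrix $X_0$ is not a solution of (1).*

*(b) $\Delta(\mathcal A)\ge n^c$.*

*Under ETH, no algorithm running in time $n^{o(\log\log n)}$ distinguishes them.*

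In case (b), every $Z$ in the nullspace satisfies $\sum_{i\le r}\sigma_i(Z)\le\sqrt{r/n^c}\,\|Z\|_*$. By the nullspace criterion [5, Lemma 6], problem (1) then recovers all matrices of rank below $n^c/4$. The theorem therefore limits every efficiently checkable sufficient condition for recovery, whether or not it is based on Δ.

The proof rests on the following lemma, proved in Section 3. For a tuple $y=(y_1,y_2,\dots)$ of real vectors, called *blocks*, write $B(y)=\sum_\ell\|y_\ell\|_2$.

**Lemma 2.2** *There are absolute constants $\eta\in(0,1)\cap\mathbf Q$ and $w_0$ with the following property. Let $(V,E)$ be a graph, let $d\ge2$, let $w\ge\max(6\log_2|V|,\,2^d,\,w_0)$ be an even integer, and put $L=2^w$. In time $L^{O(1)}$ one can construct at most $L^2$ rational linear spaces of tuples $(z;y)$, each tuple having at most $L^7$ coordinates, such that:*

*(a) If the graph has a $d$-clique, one of the spaces contains a tuple in which $z$ is a zero-one vector with $L^2$ ones and $B(y)\le w\|z\|_2$.*

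*(b) Otherwise, every tuple in every space satisfies $B(y)\ge L^\eta\|z\|_2$.*

**Proof of Theorem 2.1** Apply the lemma with the least admissible $w$, and put $g=2^{\lfloor\eta w/3\rfloor}$. Then $g^3\le L^\eta$. We enlarge $w_0$ as needed; in particular we assume $w\le g$.

To a tuple $(z;y)$ associate a block-diagonal matrix $Z$ whose diagonal blocks are column vectors: one copy of $g^4z$, and $g^2$ copies of each $y_\ell$. The singular values are the lengths of these columns, so

$$\|Z\|_*=g^4\|z\|_2+g^2B(y),\qquad g^4\|z\|_2\le\|Z\|_F\le g^4\|z\|_2+gB(y).\tag{2}$$

Each space in the lemma thus gives a space of matrices. Take the block-diagonal direct sum of these spaces, and pad with zeros to size $n\times n$, where $n=L^{10}$. Gaussian elimination produces, in time $L^{O(1)}$, an operator $\mathcal A$ with this nullspace and with $p\le n^2$.

Suppose there is a clique. Take the tuple from part (a) of the lemma, and zero in the other summands. Then $g^2B(y)\le g^3\|z\|_2$, so (2) gives $\Delta(\mathcal A)\le(1+1/g)^2$. Let $X_0$ be the rank-one matrix obtained from $Z$ by keeping only the column $g^4z$. The matrix $X_0-Z$ is feasible for (1) and has nuclear norm at most $\|X_0\|_*/g$. Hence $X_0$ is not a solution.

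Suppose there is no clique. Then $g^3\|z\|_2\le B(y)$, so in each summand

$$\|Z\|_F\le2gB(y)\le(2/g)\|Z\|_*.$$

The nuclear norm is additive over the summands and the Frobenius norm is subadditive. Hence $\Delta(\mathcal A)\ge g^2/4$.

For large $w_0$, these bounds give (a) and (b) with $c=\eta/40$. Since $n\le|V|^{O(1)}2^{O(2^d)}$, a polynomial-time distinguisher would imply FPT = W[1].

Finally, under ETH, 3-colorability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [15]. Divide the vertices into $d=\lfloor\frac12\log_2N\rfloor$ nearly equal groups. Let $V$ consist of the proper colorings of the individual groups, and join two colorings of different groups when they are compatible. The $d$-cliques are exactly the proper colorings of the whole graph. Here $w=O(N/\log N)$, so $n^{o(\log\log n)}=2^{o(N)}$. ∎

How large a gap could one hope for? If $p<n^2$, the matrices supported on the first $\lfloor p/n\rfloor+1$ rows form a space of dimension greater than $p$. One of them is a nonzero element of the nullspace, so

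$$1\le\Delta(\mathcal A)\le p/n+1.\tag{3}$$

The next theorem shows that with few measurements, no efficient algorithm improves on the approximation ratio of (3) by more than a constant.

**Theorem 2.3** *There is an absolute constant $c'>0$ with the following property. Let $p=p(n)\le n^{1+c/2}$ be computable in polynomial time, with $p/n\to\infty$. Unless $d$-Clique has a randomized algorithm running in time $f(d)|V|^{O(1)}$, no randomized polynomial-time algorithm given $\mathcal A:\mathbf R^{n\times n}\to\mathbf R^{p(n)}$ distinguishes between the following cases.*

*(a) $\Delta(\mathcal A)\le1+n^{-c/2}$, and (1) fails on a rank-one matrix.*

*(b) $\Delta(\mathcal A)\ge c'p/n$.*

**Proof** Let $\mathcal A_0$ be an operator on $m\times m$ matrices from the preceding proof, padded to have $m^2$ measurements. Put $n=m^2$. We may assume $p\ge2n$. Write $Z=Z_1+Z_2$, where $Z_1$ is the leading $m\times m$ block of $Z$. Define

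$$\mathcal A(Z)=(\mathcal A_0(Z_1),\ \mathcal R(Z_2)),$$

where $\mathcal R:\mathbf R^{n\times n}\to\mathbf R^{p-n}$ has independent random signs as entries.

The $M^*$ bound [22, Theorem 9.4.2] says that the section of a bounded set $K$ by $\mathrm{Null}(\mathcal R)$ has expected Euclidean diameter at most an absolute constant times the Gaussian width of $K$, divided by $\sqrt{p-n}$. The width of the nuclear norm ball is the expected spectral norm of a Gaussian matrix, which is at most $2\sqrt n$. By Markov's inequality, $\Delta(\mathcal R)\ge c''p/n$ with probability at least $0.99$, for an absolute $c''>0$.

The nullspace of $\mathcal A$ contains that of $\mathcal A_0$, so case (a) is inherited. In case (b), $\Delta(\mathcal A_0)\ge n^{c/2}\ge p/n$. Since $\|Z_1\|_*\le\|Z\|_*$ and $\|Z_2\|_*\le2\|Z\|_*$, every $Z\in\mathrm{Null}(\mathcal A)$ satisfies

$$\|Z\|_F^2=\|Z_1\|_F^2+\|Z_2\|_F^2\le\left(1+\frac4{c''}\right)\frac np\,\|Z\|_*^2.\qquad∎$$

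Lemma 2.2 also applies to the original spherical section property for vectors.

**Theorem 2.4** *There is an absolute constant $c_1>0$ such that, unless* FPT = W[1], *no polynomial-time algorithm approximates $\Delta_1(A)$ within a factor $N^{c_1}$ for all matrices $A$ with $N$ columns.*

**Proof** For a block of length $k$, list the points of a uniform, four-wise independent sample space of sign vectors, of size $k^{O(1)}$. Let $\Phi$ have these points as its rows, divided by their number. The second and fourth moments give the standard estimate [23]

$$\|v\|_2/\sqrt3\le\|\Phi v\|_1\le\|v\|_2.$$

With $g$ as before, map $(z;y)$ to the vector $x$ consisting of $Lg^6z$ and $L^2g^6$ copies of each $\Phi y_\ell$. Let $\mathrm{Null}(A)$ be the direct sum of the resulting spaces. Then $N=L^{O(1)}$.

If there is a clique, the tuple in Lemma 2.2(a) has $\|z\|_1=L^2$ and $\|z\|_2=L$. Thus $\|x\|_1\le(1+w)g^6L^3$ and $\|x\|_2\ge g^6L^2$, which gives $\sqrt{\Delta_1(A)}\le2gL$.

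Otherwise, in every summand,

$$\|x\|_1\ge L^2g^6B(y)/\sqrt3,\qquad\|x\|_2\le Lg^6\|z\|_2+Lg^3B(y)\le2Lg^3B(y).$$

Hence $\sqrt{\Delta_1(A)}\ge g^3L/4$. The two bounds differ by the factor $g^2/8$, which is at least a fixed positive power of $N$. ∎

## 3. CONSTRUCTION AND ANALYSIS OF THE NULLSPACE

This section proves Lemma 2.2. The intended vector $z$ is the indicator of a subspace determined by a permutation of $w$ points. Its length is $2^{O(w)}$, yet the permutation can store $d$ strings of $w$ bits each. Every test examines one string, or the sum of two, so the sizes of the tests add. In the analysis we extract a single subspace from $z$ and compare it with each test separately. This is why the exponent $\eta$ does not depend on $d$.

*Notation.* Let $F=\mathbf F_2^w\times\mathbf F_2^w$ and $G=F\times F$, so $|G|=L^4$. For binary vectors, $|u|$ is the Hamming weight, $u\cdot u'$ is the dot product modulo 2, and $s\odot u$ is the coordinatewise product. A function $z:G\to\mathbf R$ has the Fourier expansion

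$$z=\sum_\xi\hat z(\xi)\chi_\xi,\qquad\chi_\xi(x)=(-1)^{\xi\cdot x}.$$

All norms use counting measure. To each *label* $s\in F\cup\{\infty\}$ we attach a subspace of $G$:

$$T_s=\{(u,s\odot u):u\in F\}\quad(s\in F),\qquad T_\infty=\{0\}\times F.$$

*Codewords.* Choose $\gamma(v)\in\mathbf F_2^w$ for $v\in V$ such that

$$\Big|\sum_{v\in W}\gamma(v)\Big|>w/10\quad\text{whenever }W\subseteq V,\ 1\le|W|\le4.\tag{4}$$

This can be done greedily in time $L^{O(1)}$. Each new codeword must avoid at most $|V|^3\le2^{w/2}$ Hamming balls of radius $w/10$, and each ball has fewer than $2^{w/2}$ points.

*Patterns.* A *pattern* is a tuple $(a_1,\dots,a_d)$ of vectors in $\mathbf F_2^w$. Up to a simultaneous permutation of coordinates, a pattern is a multiset of $w$ elements of $\mathbf F_2^d$. There are $\binom{w+2^d-1}{w}\le L^2$ such multisets. We fix one pattern for each, and build one linear space for each fixed pattern.

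*Tests.* A *test* is a set of labels. The *main tests* are:

- the three singletons $\{0\}$, $\{\mathbf 1\}$ and $\{\infty\}$, where $\mathbf 1\in F$ is the all-ones vector;
- for each $i$, the vertex test $\{(a_i,\gamma(v)):v\in V\}$;
- for each $i<j$, the edge test $\{(a_i+a_j,\gamma(v)+\gamma(v')):\{v,v'\}\in E\}$.

There are also $L$ *auxiliary tests*, namely the sets $\{a\}\times\mathbf F_2^w$ for $a\in\mathbf F_2^w$.

*The linear space.* The first variable is a function $z:G\to\mathbf R$, constrained by

$$z(u,u')=0\quad\text{whenever }u\cdot u'=1.\tag{5}$$

For each test $\mathcal T$, each label $s\in\mathcal T$ and each coset $Q$ of $T_s$, there is a further variable $z_{\mathcal T,s,Q}\in\mathbf R^Q$. We regard it as a function on $G$ that vanishes outside $Q$. For each test we impose

$$z=\sum_{s\in\mathcal T}\ \sum_{Q\in G/T_s}z_{\mathcal T,s,Q},\tag{6}$$

and we write $\mathrm{cost}(\mathcal T)=\sum_{s,Q}\|z_{\mathcal T,s,Q}\|_2$.

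The blocks of $y$ are the scalars $L\hat z(\xi)$, the scalars $L^{-1}z(x)$, the vectors $L^{-1/2}z_{\mathcal T,s,Q}$ for main tests, and the vectors $L^{-3/2}z_{\mathcal T,s,Q}$ for auxiliary tests. Thus

$$B(y)=L\|\hat z\|_1+L^{-1}\|z\|_1+L^{-1/2}\sum_{\rm main}\mathrm{cost}(\mathcal T)+L^{-3/2}\sum_{\rm aux}\mathrm{cost}(\mathcal T).\tag{7}$$

Since $w$ is even, all coefficients are rational. There are $O(L)$ tests, each with at most $L$ labels, and each label contributes $L^4$ coordinates. So a tuple has $O(L^6)$ coordinates, which is at most $L^7$ for large $w_0$.

The analysis uses two published theorems. For a nonempty set $S$ in a finite vector space over $\mathbf F_2$, let $\mathrm{En}(S)$ be the number of quadruples in $S^4$ with sum zero.

- **Balog–Szemerédi–Gowers** [17, Section 2.5]. If $K\ge2$ and $\mathrm{En}(S)\ge|S|^3/K$, then some $S'\subseteq S$ satisfies $|S'|\ge K^{-C_0}|S|$ and $|S'+S'|\le K^{C_0}|S'|$. Here $C_0$ is an absolute constant.
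- **Polynomial Freiman–Ruzsa** [16]. If $|S'+S'|\le K|S'|$, then $S'$ is covered by at most $2K^{12}$ cosets of a subspace $H$ with $|H|\le|S'|$.

The first lemma says that a function which is concentrated both in space and in frequency has substantial mass on one coset.

**Lemma 3.1** *There is an absolute integer constant $C\ge1$ with the following property. Let $t\ge1$ and $M>0$, and suppose that $z:G\to\mathbf R$ satisfies*

$$\|\hat z\|_1\le1,\qquad\|z\|_1\le M,\qquad\|z\|_2^2\ge2^{-2t}M.$$

*Then there is a coset $Q_0$ of a subspace $H\subseteq G$ such that $|H|\le2^{Ct}M$ and $\sum_{x\in Q_0}z(x)^2\ge2^{-Ct}M$.*

**Proof** The first assumption gives $|z|\le1$ everywhere, and so $\|z\|_2^2\le M$. Put $\delta=2^{-2t-1}$ and $S=\{x:|z(x)|\ge\delta\}$. The points outside $S$ contribute at most $\delta M$ to $\|z\|_2^2$. Therefore

$$\sum_{x\in S}z(x)^2\ge\delta M,\qquad\delta M\le|S|\le M/\delta.$$

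Let $f=z1_S$. We have

$$|G|^3\|\hat f\|_4^4=\sum_{x_1+x_2+x_3+x_4=0}\ \prod_{i=1}^4f(x_i)\le\mathrm{En}(S),$$

and by interpolation and Parseval's identity,

$$\|\hat z\|_{4/3}^4\le\|\hat z\|_1^2\|\hat z\|_2^2\le M/|G|.$$

Hölder's inequality now gives

$$(\delta M)^4\le\langle f,z\rangle^4\le|G|^4\|\hat f\|_4^4\|\hat z\|_{4/3}^4\le M\,\mathrm{En}(S).$$

Thus $\mathrm{En}(S)\ge\delta^7|S|^3$. The two theorems above yield a coset $Q_0$ of a subspace $H$ with $|H|\le|S|$ and $|S\cap Q_0|\ge\delta^{O(1)}|S|$. The conclusion follows because $z^2\ge\delta^2$ on $S$ and $\delta\ge2^{-3t}$. ∎

For a subspace $\Lambda\subseteq F$ and $s\in F$, let $\lambda(s)$ be the rank of the linear map

$$\Lambda\to F/\Lambda,\qquad u\mapsto s\odot u+\Lambda.$$

It measures how far Λ is from being invariant under multiplication by $s$. The map depends linearly on $s$, so

$$\lambda(s+s')\le\lambda(s)+\lambda(s').\tag{8}$$

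If Λ is the graph of a permutation matrix $\pi$, then $\lambda(a,b)=0$ exactly when $b=\pi a$. In particular, $a$ determines $b$. The second lemma is a robust form of this fact.

**Lemma 3.2** *Suppose that $\dim\Lambda\ge w-k$, that the dot product has rank at most $k$ as a bilinear form on Λ, and that for every $a\in\mathbf F_2^w$ there is $b$ with $\lambda(a,b)\le k$. Then every $b\in\mathbf F_2^w$ satisfies*

$$|b|\le9k+2\lambda(0,b).$$

**Proof** We use the following fact twice. On a subspace of codimension $j$ in a coordinate space $\mathbf F_2^I$, the dot product has rank at least $|I|-2j$.

Let $U=\{x:(x,0)\in\Lambda\}$. Choose a set $I$ of $\dim U$ coordinates such that restriction to $I$ is injective on $U$, and let $a$ be the indicator of $I$. Since $(a,b)\odot(x,0)=(a\odot x,0)$ for every $b$, the third assumption shows that

$$U_1=\{x\in U:a\odot x\in U\}$$

has codimension at most $k$ in $U$. If $x\in U_1$, then $x+a\odot x$ belongs to $U$ and vanishes on $I$, so it is zero. Hence $U_1$ is a subspace of $\mathbf F_2^I$ of codimension at most $k$. The fact above gives $|I|-2k\le k$, that is, $\dim U\le3k$.

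It follows that the projection of Λ onto the second factor of $F$ has dimension at least $w-4k$. For any $b$, the space $(0,b)\odot\Lambda$ therefore has codimension at most $4k$ in the coordinate space on the support of $(0,b)$. Its intersection with Λ has codimension at most $4k+\lambda(0,b)$ in that coordinate space. Applying the fact again gives $|b|-8k-2\lambda(0,b)\le k$. ∎

### 3.1. The gap between the two cases

**Proof of Lemma 2.2** (a) Let $v_1,\dots,v_d$ be a clique. For one of the fixed patterns there is a permutation matrix $\pi$ with $\pi a_i=\gamma(v_i)$ for all $i$. Put

$$\Lambda=\{(a,\pi a):a\in\mathbf F_2^w\},\qquad z=1_{\Lambda\times\Lambda}.$$

The dot product vanishes on Λ, so (5) holds. As $z$ is the indicator of a subspace with $L^2$ elements, $\|\hat z\|_1=1$, $\|z\|_1=L^2$ and $\|z\|_2=L$.

Every test contains a label $s\in\Lambda\cup\{\infty\}$. Since Λ is closed under $\odot$, the subspace $T_s$ meets $\Lambda\times\Lambda$ in exactly $L$ points. Satisfy (6) by using this label alone and restricting $z$ to the cosets of $T_s$. There are $L$ nonzero pieces, each of norm $\sqrt L$, so every test has cost $L^{3/2}$. By (7),

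$$B(y)=\left(6+d+\tbinom d2\right)L\le wL,$$

because $d\le\log_2w$ and $w\ge w_0$.

(b) Set $\eta=1/(6000C)$ and $t=\eta w$, with $w_0$ large enough that $t\ge1$. Suppose that some tuple satisfies $B(y)<L^\eta\|z\|_2$. We will find a clique.

Since $z\ne0$, we have $B(y)>0$, and we may rescale so that $B(y)=L$. Then (7) gives

$$\|\hat z\|_1\le1,\qquad\|z\|_1\le L^2,\qquad\|z\|_2^2>2^{-2t}L^2.$$

Call a test *cheap* if its cost is at most $3L^{3/2}$. By (7), every main test is cheap. By (7) and Markov's inequality, at least two thirds of the auxiliary tests are cheap.

*Step 1: one subspace serves all cheap tests.* Apply Lemma 3.1 with $M=L^2$ to obtain $H$ and $Q_0$, and put $h=2Ct+4$. Then

$$\dim H\le2w+h,\qquad\frac1{|H|}\sum_{x\in Q_0}z(x)^2\ge2^{-h}.\tag{9}$$

A coset of $T_s$ meets $Q_0$ in at most $|H\cap T_s|$ points. For a cheap test $\mathcal T$, the bound $|z|\le1$, the decomposition (6) and the Cauchy–Schwarz inequality give

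$$2^{-Ct}L^2\le\sum_{x\in Q_0}|z(x)|\le3L^{3/2}\max_{s\in\mathcal T}|H\cap T_s|^{1/2}.$$

Call a label $s$ *accepted* if $\dim(H\cap T_s)\ge w-h$. The last display shows that every cheap test contains an accepted label.

*Step 2: accepted labels nearly preserve a subspace of $F$.* Define

$$\Lambda=\{u:(u,0)\in H\},\qquad\Lambda'=\{u:(0,u)\in H\}.$$

The labels $0$ and $\infty$ are accepted, so both spaces have dimension at least $w-h$. Since $\Lambda\times\Lambda'\subseteq H$, (9) shows that both have dimension at most $w+2h$, and that $\Lambda\times\Lambda'$ has codimension at most $3h$ in $H$. Therefore every accepted $s\in F$ satisfies

$$\dim\{u\in\Lambda:s\odot u\in\Lambda'\}\ge w-4h.\tag{10}$$

Taking $s=\mathbf 1$ shows that $\Lambda\cap\Lambda'$ has codimension at most $6h$ in each of Λ and $\Lambda'$. Replacing $\Lambda'$ by $\Lambda\cap\Lambda'$ in (10) thus leaves a space of dimension at least $w-10h$. Consequently,

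$$\lambda(s)\le12h\quad\text{for every accepted }s\in F.\tag{11}$$

More than half of the vectors in $\mathbf F_2^w$ index cheap auxiliary tests, so every vector is a sum of two of them. By (8) and (11), for every $a$ there is $b$ with $\lambda(a,b)\le24h$.

*Step 3: Λ is nearly self-orthogonal.* Let $\rho$ be the rank of the pairing $u\cdot u'$ on $\Lambda\times\Lambda'$, and let $\omega(u,u')=(-1)^{u\cdot u'}$.

Fix $\xi=(\xi_1,\xi_2)$ and a coset of $\Lambda\times\Lambda'$. On this coset, the average of $\chi_\xi\omega$ over $u'$ vanishes unless $u+\xi_2$ is orthogonal to $\Lambda'$. That happens for at most a fraction $2^{-\rho}$ of the values of $u$. Since $Q_0$ is a union of such cosets, the mean of $\chi_\xi\omega$ on $Q_0$ has absolute value at most $2^{-\rho}$.

By (5) we have $z^2=z^2\omega$. Also $\|\widehat{z^2}\|_1\le\|\hat z\|_1^2\le1$. Expanding $z^2$ in characters and using (9) gives

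$$2^{-h}\le\frac1{|H|}\sum_{x\in Q_0}z(x)^2\omega(x)\le2^{-\rho}.$$

So $\rho\le h$. Since $\Lambda\cap\Lambda'$ has codimension at most $6h$ in Λ, the dot product has rank at most $7h$ on Λ.

*Step 4: decoding the clique.* By Steps 2 and 3, Lemma 3.2 applies with $k=24h$. For each $i$, fix an accepted label $(a_i,\gamma(v_i))$ of the $i$th vertex test.

Let $i<j$. The corresponding edge test has an accepted label $(a_i+a_j,\gamma(v)+\gamma(v'))$ with $\{v,v'\}\in E$. The three labels sum to $(0,b)$, where

$$b=\gamma(v_i)+\gamma(v_j)+\gamma(v)+\gamma(v').$$

By (8) and (11), $\lambda(0,b)\le36h$. Lemma 3.2 then gives

$$|b|\le288h=0.096\,w+1152\le w/10$$

for large $w_0$. By (4), every vertex occurs an even number of times in the list $v_i,v_j,v,v'$. As $v\ne v'$, this forces $\{v_i,v_j\}=\{v,v'\}\in E$. This holds for all $i<j$, so $v_1,\dots,v_d$ is a clique. ∎

## 4. CONCLUSIONS AND FUTURE WORK

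Assuming FPT ≠ W[1], we showed that no efficient relaxation can test the spherical section property of every given operator, even with a polynomial loss. An operator can recover all ranks up to a fixed power of $n$ while a given efficient test cannot certify it for rank one. With few measurements, and under the randomized form of the assumption, the trivial estimate (3) is optimal up to a constant. The same construction gives polynomial hardness for the distortion of subspaces of $\ell_1$.

Several questions remain open. Our exponent $c$ is small, because it inherits the losses of the two additive theorems, and we do not know whether Theorem 2.3 extends to all $p\le n^{2-\varepsilon}$. We have not proved NP-hardness: the permutation carries only $O(\log n\log\log n)$ bits, so that would need a much denser encoding. Finally, these are worst-case results. They leave room for efficient tests on structured families, such as the operators arising in Hankel system identification and Euclidean embedding.
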